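\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib,fullpage,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\im}{\mathrm{im}}
\newcommand{\sd}{\mathsf{d}}
\renewcommand{\d}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{setup}{Setting}

\title{\bf Feedback as an Instrument:\\ Optimal learning and distribution generalization\\ in confounded dynamical systems}
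\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control function methods give predictions that are robust to distributional shifts under hidden confounding. In nonlinear models, however, they exclude feedback from the response to the covariates, and they identify the mechanism only in the directions that exogenous variables move. We show that feedback over time can remove the second limitation. We consider nonlinear dynamical systems with a random exogenous input and an additive disturbance that may be non-stationary and may depend on its entire past. We first determine exactly which part of the mechanism is identifiable. The answer is a nonlinear form of controllability, under which a single binary input can identify a system of any dimension. Our main result is that an identifiable mechanism can be learned from one trajectory at the minimax rate of \emph{unconfounded} regression. The only exception arises when the input is discrete and some combination of the equations is exactly linear, and this exception cannot be dropped. The estimator, ControlTwinning, solves a fixed number of regression problems and never estimates the confounding. Finally, we construct a dynamic boosted control function that is invariant and worst-case optimal under arbitrarily strong interventions on the input.
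\end{abstract}

\section{Introduction}

Forecasts of economic, biological and engineered systems matter most when the conditions that produced the data are about to change. Two features of such systems make this hard. They are driven by persistent hidden variables, so regression does not recover their mechanism. Moreover, the quantity to be predicted acts back on its predictors. This work shows that the second feature can be used to overcome the first.

Hidden confounding is usually addressed with exogenous variables. Nonparametric instrumental variable regression requires a completeness condition and is an ill-posed problem \citep{newey2003,hall2005}. The control function approach of \citet{newey1999} requires a triangular model with as many continuous instruments as confounded covariates. Fewer or discrete instruments can suffice in static models if their effect is suitably heterogeneous \citep{dhault2015,torgovitsky2015,caetano2021}. For prediction under shifts, identification of the mechanism is not always needed \citep{rothenhausler2021,christiansen2022}. In particular, \citet{gnecco2023} introduce the boosted control function (BCF), which is identifiable, invariant and worst-case optimal in a triangular model with too few instruments. \citet{holovchak2026} extend its invariance to nonlinear first stages, and \citet{kuehne2026} study the worst-case optimality of invariant sets of covariates. \citet{gnecco2023} end with three open directions: nonlinear dynamic systems in which the response affects the covariates, non-additive effects of the exogenous variables, and convergence rates that account for estimated control variables.

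For \emph{linear} dynamics, it is known that the lags of a low-dimensional input can identify a high-dimensional system under confounded or even adversarial disturbances \citep{simchowitz2019,hazan2020,thams2024}. For nonlinear dynamics, sharp rates are available when the disturbance is a martingale difference sequence, which rules out confounding \citep{ziemann2022}. With confounding, existing guarantees depend on the ill-posedness of a conditional moment problem \citep{liao2024}.

Here, we study the system
\begin{equation}\label{eq:model}
W_t=F(W_{t-1},Z_t)+\eps_t,\qquad t=1,2,\dots,
\end{equation}
where $W_t\in\R^d$ collects the covariates and the response, $Z_t$ is an exogenous input, and $(\eps_t)$ is an unobserved, serially dependent disturbance. Theorem~\ref{thm:ident} shows that the mechanism $F$ is identified exactly up to functions of the part of the state that the input can never influence. Theorem~\ref{thm:rate}, our main result, shows that one trajectory suffices to estimate $F$ at the rate of regression without confounding. For an $s$-smooth mechanism this rate is $n^{-s/(2s+d)}$, and the input may be a single coin flip per time step. The disturbance needs a regular conditional density, but it need not be stationary or mixing, and its dependence on the past may be rougher than $F$. To our knowledge, no such result was available for nonparametric dynamics. Theorem~\ref{thm:bcf} then extends the guarantees of the BCF to systems with feedback.

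Several ingredients are borrowed. The estimator builds counterfactual trajectories from residuals, as in structural nested models \citep{robins1997} and twin networks \citep{balke1994}. It removes confounding by centering the regressor, as in \citet{robinson1988}, \citet{tian2014} and \citet{nie2021}. These devices estimate the \emph{effects of the input}. The new step is a Poincar\'e inequality, which shows that these effects determine the \emph{whole mechanism} with no loss in rate.

\section{Dynamic SIMs for Distribution Generalization}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm and $B_R$ for the open ball of radius $R$ around the origin of $\R^d$.

\begin{setup}[Data-generating process]\label{set:main}
The initial state $W_0\in\R^d$ is fixed. The inputs $Z_1,Z_2,\dots$ are i.i.d.\ with a distribution $Q$ whose support is $\cZ\subseteq\R^r$, and they are independent of the process $(\eps_t)_{t\ge1}$. The states follow~\eqref{eq:model} for a continuous function $F:\R^d\times\cZ\to\R^d$. We observe $(W_t,Z_t)_{t\le n}$. The function $F$, the distribution $Q$ and the law of $(\eps_t)$ are unknown.
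\end{setup}

Since $\eps_t$ may depend on $\eps_1,\dots,\eps_{t-1}$, every coordinate of $W_{t-1}$ may be confounded with every coordinate of $W_t$. The input may interact with the state in any way. When we turn to prediction, we write $W_t=(X_t,Y_t)\in\R^p\times\R$ and $\eps_t=(V_t,U_t)$, and consider the simultaneous equation model (SIM)
\begin{equation}\label{eq:sim}
X_t=g_0(X_{t-1},Y_{t-1})+M_0Z_t+V_t,\qquad Y_t=f_0(X_{t-1},Y_{t-1})+U_t .
\end{equation}

\begin{remark}[The static model]
Suppose that $g_0=0$, that $f_0$ depends only on $x$, and that the pairs $(V_t,U_{t+1})$ are i.i.d. Then the triples $(X_t,Y_{t+1},Z_t)$ are an i.i.d.\ sample from the model of \citet{gnecco2023}.
\end{remark}

\section{Identifiability of the Mechanism}\label{sec:ident}

Run the system twice with the same disturbances and different inputs. If one run visits the states $v_0,v_1,\dots$, the other visits $v_0+D_0,v_1+D_1,\dots$, with $D_j$ defined as follows.

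\begin{definition}[Impulse responses and reachable group]\label{def:H}
For $v_0,v_1,\dots\in\R^d$ and input sequences $z,z'$ in $\cZ$, the \emph{impulse responses} are
\begin{equation}\label{eq:D}
D_0\coloneqq0,\qquad D_j\coloneqq F(v_{j-1}+D_{j-1},z_j)-F(v_{j-1},z_j').
\end{equation}
The \emph{reachable group} $H$ is the smallest closed subgroup of $(\R^d,+)$ that contains all values of all $D_j$.
\end{definition}

For $F(w,z)=Aw+Mz$ and an input that varies over an open set, $H$ is the controllable subspace $\im(M,AM,\dots,A^{d-1}M)$. We call $\phi$ \emph{$H$-periodic} if $\phi(w+h)=\phi(w)$ for all $w\in\R^d$ and $h\in H$. We call a continuous function $G$ \emph{compatible} if the process $(W_t-G(W_{t-1},Z_t))_{t\ge1}$ is independent of $(Z_t)_{t\ge1}$. Equivalently, $G$ and some disturbance generate the same observed process as $F$ and $(\eps_t)$.

\begin{theorem}[Identified set]\label{thm:ident}
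Assume Setting~\ref{set:main} and that $(\eps_1,\dots,\eps_t)$ has full support for every $t$. Then $G$ is compatible if and only if $G(w,z)=F(w,z)+\phi(w)$ for a continuous $H$-periodic function $\phi$. In particular, $F$ is identified up to an additive constant if and only if $H=\R^d$.
\end{theorem}

The proof is in Appendix~\ref{app:ident}. The additive constant is unavoidable because the mean of $\eps_t$ is unrestricted. For estimation, we need the directions in which the impulse responses vary continuously.

\begin{assumption}[Input and mechanism]\label{ass:F}
The input is either \emph{discrete}, meaning that $\cZ$ is finite, or \emph{continuous}, meaning that $\cZ$ is compact and convex with non-empty interior and $Q$ has a density bounded away from zero on $\cZ$. The function $F$ is continuously differentiable in $w$, and in $(w,z)$ if the input is continuous. For some $K\ge1$, it lies in the class $\Lip_K$ of continuous functions $G$ with $|G(0,z)|\le K$ and $|G(w,z)-G(w',z)|\le K|w-w'|$ for all $w,w',z$.
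\end{assumption}

\begin{definition}[Excited subspace]
For $J\ge1$ and $R>0$, the \emph{excited subspace} $L_{J,R}\subseteq\R^d$ is the span of the partial derivatives of $D_1,\dots,D_J$, evaluated at all $v_0,\dots,v_{J-1}\in B_R$ and all inputs. Derivatives are taken with respect to the coordinates of the $v_i$ and, if the input is continuous, of the $z_i$ and $z_i'$.
\end{definition}

\begin{proposition}[Identifiable directions are excited]\label{prop:L}
Under Assumption~\ref{ass:F}, $L_{J,R}\subseteq H$ for all $J$ and $R$. Moreover:
\begin{itemize}
\item[(a)] If the input is continuous, then $L_{d,R}=H$ for all large $R$.
\item[(b)] If the input is discrete, $H=\R^d$, and there is no $a\neq0$ such that $a^\top F(\cdot,z)$ is affine for every $z$, then $L_{J,R}=\R^d$ for all large $J$ and $R$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:L}. The next example isolates the role of feedback.

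\begin{example}[One binary input, $p$ confounded covariates]\label{ex:feedback}
Let $\cZ=\{0,1\}$, $\mu\in\R^p$ and
\[
X_t=g_0(Y_{t-1})+\mu Z_t+V_t,\qquad Y_t=f_0(X_{t-1})+U_t,
\]
where $\tau(x)\coloneqq f_0(x+\mu)-f_0(x)$ is not constant. Without feedback, that is for $g_0=0$, we have $H=\mathbb{Z}\mu\times\R$. Then $f_0$ is identified only up to $\mu$-periodic functions, which include all functions of the $p-1$ directions orthogonal to $\mu$.

Now suppose that the curve $g_0:\R\to\R^p$ lies in no affine hyperplane. Write $v_i=(x_i,y_i)$ and change only the first input. Then
\[
D_1=(\mu,0),\qquad D_2=(0,\tau(x_1)),\qquad D_3=\big(g_0(y_2+\tau(x_1))-g_0(y_2),\,0\big).
\]
The derivatives with respect to $x_1$ span $(0,1)$ and all vectors $(g_0'(y),0)$. Hence $L_{3,R}=H=\R^{p+1}$ for large $R$, and both $f_0$ and $g_0$ are identified up to constants.
\end{example}

\section{Estimating the Mechanism}\label{sec:est}

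\subsection{The ControlTwinning Algorithm}

Fix a number of lags $J$, a cutoff $T$ and a function class $\cF_n\subseteq\Lip_K$. Put $\ell\coloneqq J+1$ and $m\coloneqq\lfloor(n-1)/(2\ell^2)\rfloor$. We cut the trajectory into $\ell m$ blocks, which start at the times $t=1,1+2\ell,1+4\ell,\dots$, and group them into $\ell$ consecutive batches of $m$ blocks.

In each block we simulate a \emph{twin} of the first half. The twin has the same initial state and the same estimated disturbances, but it uses the inputs $Z'_{t+i}\coloneqq Z_{t+\ell+i}$ of the second half. Given estimates $\hat F_1,\hat F_2,\dots$, set $\hat x_0\coloneqq W'_t\coloneqq W_t$ and
\begin{equation}\label{eq:twin}
\hat x_i\coloneqq W_{t+i}-\hat F_i(W_{t+i-1},Z_{t+i}),\qquad
W'_{t+i}\coloneqq\hat F_i(W'_{t+i-1},Z'_{t+i})+\hat x_i .
\end{equation}
With $\rho(y)\coloneqq\sum_{k=1}^d\log\cosh y_k$, the loss of a candidate $G$ at lag $i\le\ell$ is
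\begin{equation}\label{eq:loss}
\cL_{t,i}(G)\coloneqq\mathbf{1}\{\hat x_0,\dots,\hat x_{i-1}\in B_T\}\;
\rho\Big(W_{t+i}-\tfrac12\big[G(W_{t+i-1},Z_{t+i})-G(W'_{t+i-1},Z'_{t+i})\big]\Big).
\end{equation}
This loss involves only $\hat F_1,\dots,\hat F_{i-1}$, so the estimates can be computed one after another (Algorithm~\ref{alg}). We assume that the minimizers exist and are chosen measurably. If $\cF_n$ is convex, each step is a convex program.

\begin{algorithm}[t]
\caption{ControlTwinning}\label{alg}
\begin{algorithmic}[1]
\Require trajectory $(W_t,Z_t)_{t\le n}$; function class $\cF_n$; lags $J$; cutoff $T$.
\For{$j=1,\dots,\ell$}
\State In each block of batch $j$, compute $j-1$ steps of the twin~\eqref{eq:twin} from $\hat F_1,\dots,\hat F_{j-1}$.
\State Let $\hat F_j$ minimize $\sum_{t\in\text{batch }j}\sum_{i=1}^{j}\cL_{t,i}(G)$ over $G\in\cF_n$.
\EndFor
\State Return $\hat F\coloneqq\hat F_\ell$.
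\end{algorithmic}
\end{algorithm}

To see why the confounding cancels, suppose that the twin is exact. Exchanging $Z$ and $Z'$ then reverses the sign of the bracket in~\eqref{eq:loss}, while at $G=F$ it leaves the argument of $\rho$ unchanged. The score at $F$ therefore has mean zero for every law of the disturbance.

\subsection{Convergence Rates}

We require some fresh randomness in the disturbance at every step.

\begin{assumption}[Disturbance]\label{ass:noise}
The process $(\eps_t)$ is adapted to a filtration $(\mathcal{G}_t)$ that is independent of $(Z_t)$. For all $t\geq 1$ and $1\le i\le\ell$, the conditional law of $(\eps_t,\dots,\eps_{t+i})$ given $\mathcal{G}_{t-1}$ has a density $\lambda_{t,i}(a,y)$, with $a\in\R^{di}$ and $y\in\R^d$, such that for all $a,a'$,
\begin{equation}\label{eq:noise}
\int\lambda_{t,i}(a,y)\,\d y\le K_0,\qquad
\int|\lambda_{t,i}(a,y)-\lambda_{t,i}(a',y)|\,\d y\le K_0|a-a'| .
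\end{equation}
\end{assumption}

The trajectory must also return to the region of interest. Fix $\alpha>0$ and a positive non-increasing function $\beta$. We call a time $t$ \emph{regular} if $|W_{t-1}|\le K_0$ and $\int_{B_1}\lambda_{t,i}(a,y)\,\d y\ge\beta(|a|)$ for all $a$ and all $i\le\ell$. Let $\Omega_n$ be the event that in every batch at least $\alpha m$ blocks start at a regular time.

\begin{example}[Non-stationary confounding with long memory]\label{ex:noise}
Let $\Xi$ be any hidden random element, such as an entire hidden time series, and let
\[
\eps_t=\gamma_t(\Xi,\eps_1,\dots,\eps_{t-1})+\eta_t .
\]
Here the $\eta_t$ are i.i.d.\ $N(0,\sigma^2I_d)$ and independent of $\Xi$. The $\gamma_t$ are arbitrary functions that are bounded by $K_1$ and $K_1$-Lipschitz in each $\eps_s$. Take $\mathcal{G}_t=\sigma(\Xi,\eps_1,\dots,\eps_t)$. Then $\lambda_{t,i}$ is a product of Gaussian densities with bounded Lipschitz means, so~\eqref{eq:noise} and the lower bound by a suitable $\beta$ hold at all times.

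Suppose that $F$ is \emph{stable}, that is, $|F(w,z)|\le\varrho|w|+K$ for some $\varrho<1$. Then
$(1-\varrho)\sum_{t=0}^n|W_t|\le|W_0|+\sum_{t=1}^n(K+K_1+|\eta_t|)$.
The right side is at most a constant times $n$ with probability tending to one. Thus, for $\alpha=1/2$ and large $K_0$, we have $\P(\Omega_n)\to1$ uniformly in $\Xi$ and $(\gamma_t)$.
\end{example}

In this example the control function $\gamma_t$ can change at every step, so it cannot be estimated. Let $\Pi$ be the orthogonal projection onto $L_{J,R}^\perp$. We measure the error of an estimate $G$ by
\[
\err(G)^2\coloneqq\inf_{\phi}\int\!\!\int_{B_R}|G(w,z)-F(w,z)-\phi(\Pi w)|^2\,\d w\,\d Q(z),
\]
where $\phi$ ranges over measurable functions. If $L_{J,R}=H$, this ignores exactly the part of $F$ that is not identified. If $L_{J,R}=\R^d$, it is the $L^2$ error up to an additive constant. Define the radii
\[
b\coloneqq2JK^J(1+R),\qquad R_1\coloneqq2R+2db,\qquad T_0\coloneqq(1+K)R_1+K,\qquad T^*\coloneqq\ell K^\ell(T+K),
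\]
and let $\|\cdot\|_\infty$ be the supremum norm on $B_{T^*}\times\cZ$.

\begin{theorem}[Learning at the unconfounded rate]\label{thm:rate}
Assume Setting~\ref{set:main} and Assumptions~\ref{ass:F} and~\ref{ass:noise}, and let $T\ge T_0$ and $n>2\ell^2$. Suppose that $\cF_n\subseteq\Lip_K$ and $\delta_n\in(0,1]$ satisfy the following conditions.
\begin{itemize}
\item[(i)] Some $F^\circ\in\cF_n$ has $\|F^\circ-F\|_\infty\le\delta_n$.
\item[(ii)] $\cF_n$ contains a $\delta_n^2$-net for $\|\cdot\|_\infty$ with at most $e^{n\delta_n^2}$ elements.
\end{itemize}
Then the ControlTwinning estimator satisfies
\[
\P\big(\{\err(\hat F)>C\delta_n\}\cap\Omega_n\big)\le4\ell\,e^{-n\delta_n^2}.
\]
The constant $C$ does not depend on $n$ or $\cF_n$, and it depends on the disturbance only through $K_0$, $\alpha$ and $\beta$. If $L_{J,R}=\R^d$, one constant works for all mechanisms satisfying Assumption~\ref{ass:F} in a $C^1$-neighborhood of $F$.
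\end{theorem}

The proof is in Appendix~\ref{app:rate}. Conditions (i) and (ii) are the usual approximation and entropy conditions for an error of order $\delta_n$ in regression with i.i.d.\ unconfounded data. The theorem accounts for all estimated residuals, and the algorithm needs neither $L_{J,R}$ nor its dimension.

We now specialize to H\"older classes. We take $F$ to be affine in $z$, with coefficients that depend on $w$. This covers~\eqref{eq:sim} and, after one-hot encoding, every mechanism with a discrete input.

\begin{cor}[Minimax rate]\label{cor:minimax}
Let $s>1$. Let $F$ satisfy Assumption~\ref{ass:F}, be stable, and be affine in $z$ with coefficients that are locally $s$-H\"older. Suppose that $L_{J,R}=\R^d$. Let $\mathcal{M}$ consist of the models with a disturbance as in Example~\ref{ex:noise}, for fixed $K_1$ and $\sigma$, and with mechanism $F+\Delta$, where $\Delta$ is affine in $z$ with coefficients of $C^s(\R^d)$-norm at most $\kappa$. For small $\kappa>0$ there are $c,C>0$ such that ControlTwinning over a net of a H\"older ball satisfies
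\[
\sup_{\mathcal{M}}\P\big(\err(\hat F)>Cn^{-s/(2s+d)}\big)\to0,
\qquad\text{while}\qquad
\liminf_{n\to\infty}\inf_{\tilde F}\sup_{\mathcal{M}}\P\big(\err(\tilde F)>cn^{-s/(2s+d)}\big)>0 .
\]
The infimum is over all estimators, and the lower bound already holds for the unconfounded models with $\gamma_t\equiv0$.
\end{cor}

The proof is in Appendix~\ref{app:cor}. By Theorem~\ref{thm:ident} and Proposition~\ref{prop:L}, identifiability alone gives $L_{J,R}=\R^d$ for large $J$ and $R$, unless the input is discrete and some combination of the equations is linear. In that case the conclusion can fail.

\begin{example}[The exception is needed]\label{ex:exception}
Let $d=1$, $\cZ=\{0,1,\sqrt2\}$, $F(w,z)=z$ and $W_0=0$, so that $H=\R$. Let $\eps_t=\eta_t$ be i.i.d.\ $N(0,1)$, and put $\eta_0=0$. By Dirichlet's approximation theorem, for infinitely many $k$ all points of $\cZ$ are within $k^{-2}$ of $\mathbb{Z}/k$. Let $\phi(w)=ck^{-s}\cos(2\pi kw)$ with $c$ small, so that $\|\phi\|_{C^s}\le\kappa$ and $|\phi'|\le1/2$.

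Consider the alternative with mechanism $F+\phi$ and disturbance $\eta_t-\phi(\eta_{t-1})$, which has the form of Example~\ref{ex:noise}. Under it, $W_t=Z_t+\eta_t+r_t$, where $r_t=\phi(W_{t-1})-\phi(\eta_{t-1})$ is a function of the observed past. We have $r_1=0$ and $|r_t|\le\sup|\phi'|\,(k^{-2}+|r_{t-1}|)$, so $|r_t|\le4\pi ck^{-s-1}$. For $n=\lceil k^{2s+2}\rceil$, the Kullback--Leibler divergence $\frac12\sum_{t\le n}\E[r_t^2]$ between the two models is bounded. Along this sequence, no estimator has an error of smaller order than $k^{-s}\asymp n^{-s/(2s+2)}$ in both.
\end{example}

\section{Dynamic Boosted Control Functions}\label{sec:bcf}

We return to prediction in model~\eqref{eq:sim}. At test time the inputs are unobserved and may form any sequence $z$ in $\R^r$. We denote the resulting law of $(W_t)$ by $P_z$. The task is to predict $Y_t$ from $O_t\coloneqq(W_1,\dots,W_{t-1},X_t)$. Let the columns of $R_0$ form an orthonormal basis of $\ker(M_0^\top)$. Then
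\[
I_t\coloneqq\Big(\big(R_0^\top\{X_s-g_0(W_{s-1})\}\big)_{s\le t},\ \big(Y_s-f_0(W_{s-1})\big)_{s<t}\Big)
=\big((R_0^\top V_s)_{s\le t},\,(U_s)_{s<t}\big)
\]
is a function of $O_t$ that is unaffected by the inputs.

\begin{definition}[Dynamic BCF]
If $\E[U_t^2]<\infty$, the \emph{dynamic boosted control function} is $f_\star(O_t)\coloneqq f_0(W_{t-1})+\E[U_t\mid I_t]$.
\end{definition}

\begin{theorem}[Generalization guarantees]\label{thm:bcf}
Assume Setting~\ref{set:main} with $F$ of the form~\eqref{eq:sim}, and let $\E[U_t^2]<\infty$.
\begin{itemize}
\item[(a)] The residual $Y_t-f_\star(O_t)$ is the same random variable for all inputs, including inputs chosen as functions of the states or disturbances.
\item[(b)] With the infimum taken over all measurable $f$,
\[
\sup_z\E_{P_z}\big[(Y_t-f_\star(O_t))^2\big]=\inf_f\sup_z\E_{P_z}\big[(Y_t-f(O_t))^2\big]=\E\big[\mathrm{Var}(U_t\mid I_t)\big].
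\]
\item[(c)] Suppose that the disturbance has full support as in Theorem~\ref{thm:ident} and that $\cZ$ lies in no affine hyperplane. All compatible models of the form~\eqref{eq:sim} have the same laws $P_z$ if and only if $\im(M_0)\times\{0\}\subseteq H$. In that case they also have the same $f_\star$, almost surely under every $P_z$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:bcf}. Part (b) uses diffuse Gaussian shifts, as do \citet{gnecco2023} and the classical theory of location families \citep{lehmann1998}. It implies that $f_\star$ is the most predictive function whose residual distribution is invariant. For a categorical input, \citet{gnecco2023} identify the BCF when the control function is linear. In Example~\ref{ex:feedback} with feedback, part (c) identifies it from a binary input under arbitrary confounding.

The timing matters: we predict $Y_t$ before its effects are observed. If a nonlinear effect of the response is among the covariates, invariant prediction can be arbitrarily far from optimal.

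\begin{example}[Predicting from an effect]
Let $X=z+V$, $Y=f_0(X)+U$ and $\tilde X=\min(Y,2)$, where $V\sim N(0,1)$ and $U$ is an independent random sign. For $\eta>0$, let $f_0=3$ on $[-\eta/2,\eta/2]$ and $f_0=0$ outside $[-\eta,\eta]$. Predicting $\tilde X$ if $|X|>\eta$ and $f_0(X)$ otherwise has risk at most $\eta$ for every $z$.

Suppose that the law of $Y-f(X,\tilde X)$ does not depend on $z$. By completeness of the Gaussian location family, its conditional law given $X=x$ is the same for almost all $x$. For $|x|\le\eta/2$ we have $\tilde X=2$, so the conditional risk there is at least $1$. Hence every invariant predictor has risk at least $1$.
\end{example}

\section{Conclusion and Future Work}

A nonlinear dynamical system turns a weak form of exogenous variation into a rich one. We have characterized what this variation identifies and shown that, outside one degenerate case, hidden confounding does not slow the rate at which an identifiable mechanism can be learned. The boosted control function keeps its invariance and worst-case optimality under nonlinear feedback, provided that the response is predicted before its effects are seen.

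Several questions remain. Our constants grow quickly with $d$ and $J$, and we have not determined the rate for linear systems with a discrete input inside a nonparametric class. The estimation theory concerns the mechanism. Learning the term $\E[U_t\mid I_t]$ requires an additional assumption such as stationarity. Finally, it would be useful to allow serially dependent inputs, longer lags in the mechanism, and non-additive disturbances.

\appendix
\section{Proofs}

We use two facts about closed subgroups of $\R^d$. First, such a group $\Gamma$ equals $\{h:a^\top h\in\mathbb{Z}\text{ for all }a\in\Gamma^*\}$, where $\Gamma^*\coloneqq\{a:a^\top\Gamma\subseteq\mathbb{Z}\}$. Second, if $\Gamma$ contains all values of $D_1$, then
\[
\Gamma^-\coloneqq\{h: F(v+h,z)-F(v,z')\in\Gamma\text{ for all }v,z,z'\}
\]
is a closed subgroup. Since $D_j$ does not depend on $(v_j,z_{j+1},z'_{j+1})$, the group $H^-$ contains all values of all $D_j$. Together with~\eqref{eq:D}, this shows that $H$ is the smallest closed subgroup satisfying
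\begin{equation}\label{eq:Hinv}
F(v+h,z)-F(v,z')\in H\qquad\text{for all }h\in H,\ v\in\R^d,\ z,z'\in\cZ .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

Let $\Delta\coloneqq G-F$. Let $\omega_t(e,z)$ be the state at time $t$ under the disturbance sequence $e$ and the input sequence $z$. The residuals of $G$ are $\Psi_Z(\eps)$, where
\[
\Psi_z(e)_t\coloneqq e_t-a_{t,z}(e_{<t}),\qquad a_{t,z}(e_{<t})\coloneqq\Delta(\omega_{t-1}(e,z),z_t).
\]
The law of $\Psi_z(\eps)_{\le t}$ is weakly continuous in $z_{\le t}$, and $Q^{\otimes t}$ has support $\cZ^t$. Therefore
\begin{equation}\label{eq:compat}
G\text{ is compatible}\iff\text{the law of }\Psi_z(\eps)\text{ is the same for all sequences $z$ in }\cZ .
\end{equation}

Suppose that $\Delta(w,z)=\phi(w)$ with $\phi$ $H$-periodic. By~\eqref{eq:Hinv} and induction, $\omega_t(e,z)-\omega_t(e,z')\in H$. Hence $\Psi_z=\Psi_{z'}$, and $G$ is compatible.

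Conversely, let $G$ be compatible and fix $z,z'$. We show by induction on $t$ that $a_{t,z}=a_{t,z'}$. If this holds before time $t$, the first $t-1$ components of $\Psi_z$ and $\Psi_{z'}$ define the same homeomorphism of $\R^{d(t-1)}$. Inverting it, we obtain from~\eqref{eq:compat} that $(\eps_{<t},\eps_t-a_{t,z}(\eps_{<t}))$ and $(\eps_{<t},\eps_t-a_{t,z'}(\eps_{<t}))$ have the same law. So for almost every $e_{<t}$, the conditional law of $\eps_t$ is invariant under translation by $a_{t,z}(e_{<t})-a_{t,z'}(e_{<t})$. No probability measure is invariant under a non-zero translation. Thus the difference vanishes almost surely, and hence everywhere by continuity and full support.

Now take $z_1=z'_1$. As $e$ varies, the states $v_i\coloneqq\omega_{i+1}(e,z')$, $i\ge0$, take arbitrary values. The difference $\omega_{i+1}(e,z)-v_i$ is the impulse response $D_i$ for the inputs from time $2$ on. So $a_{i+2,z}=a_{i+2,z'}$ reads
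\[
\Delta(v_i+D_i,z_{i+2})=\Delta(v_i,z'_{i+2}).
\]
For $i=0$, this gives $\Delta(w,z)=\phi(w)$ for a continuous $\phi$. For $i\ge1$, it shows that every value of $D_i$ is a period of $\phi$, because $D_i$ does not depend on $v_i$. The periods form a closed subgroup, which therefore contains $H$.

Finally, if $H\ne\R^d$, there is a non-zero $a\in H^*$, and $\cos(2\pi a^\top w)$ is $H$-periodic and not constant. \qed

\subsection{Proof of Proposition~\ref{prop:L}}\label{app:L}

Let $H_J$ be the closed group generated by the values of $D_1,\dots,D_J$, and let $L_J\coloneqq\bigcup_RL_{J,R}$. An increasing union of subspaces of $\R^d$ is attained, so $L_{J,R}=L_J$ for large $R$. If $a\in H_J^*$ and $j\le J$, then $a^\top D_j$ is integer-valued, so its derivatives vanish and $a\perp L_J$. Hence $L_J\subseteq H_J\subseteq H$.

(a) The domain of $D_j$ is convex, and $D_j=0$ when $z=z'$. Integrating derivatives shows that $D_j\in L_J$ for $j\le J$. So $H_J=L_J$ is a subspace. Suppose that $H_{J+1}=H_J$. Then $H_J^-$ contains the values of $D_1,\dots,D_J$, and thus contains $H_J$. By the minimality in~\eqref{eq:Hinv}, $H=H_J$. The dimension of $H_J$ therefore increases strictly until $H$ is reached, and $H_d=H$.

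(b) Let $a$ be orthogonal to every $L_J$ and fix $z$. If $h$ is a value of $D_j$, then $v\mapsto a^\top\{F(v+h,z)-F(v,z)\}$ equals $a^\top D_{j+1}$ as a function of $v_j$, and so it is constant. The vectors $h$ with this property form a closed subgroup, which must be $\R^d$. A continuous function all of whose increments are constant is affine. Thus $a^\top F(\cdot,z)$ is affine for every $z$, and $a=0$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

We begin with the Poincar\'e inequality. In it, $D_j$ is evaluated at independent random arguments, with $v_i$ uniform on $B_R$ and $z_i,z_i'\sim Q$. By~\eqref{eq:D}, $|D_j|\le K|D_{j-1}|+2K(1+R)$, so $|D_j|\le b$ for $j\le J$.

\begin{lemma}[Poincar\'e inequality for impulse responses]\label{lem:poincare}
Under Assumption~\ref{ass:F}, there is a constant $C$ such that every continuous $u:\R^d\to\R^d$ satisfies
\[
\inf_\phi\int_{B_R}|u(w)-\phi(\Pi w)|^2\,\d w\le C\,\mathcal{E},\qquad
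\mathcal{E}\coloneqq\sum_{j=1}^J\E\int_{B_{R_1}}|u(w+D_j)-u(w)|^2\,\d w .
\]
If $L_{J,R}=\R^d$, then $C$ can be chosen uniformly over a $C^1$-neighborhood of $F$.
\end{lemma}

\begin{proof}
Write $L=L_{J,R}$ and $k=\dim L$. If $k=0$, take $\phi=u$. Otherwise, choose lags $j_1,\dots,j_k\le J$, arguments $\theta_1,\dots,\theta_k$, and one continuous coordinate $\tau_i$ of each argument, such that the vectors $\partial_{\tau_i}D_{j_i}(\theta_i)$ form a basis of $L$. By continuity, we may take all continuous coordinates to be interior points of their domains. Let $\Theta_1,\dots,\Theta_k$ be independent random arguments, and put
\[
S\coloneqq\sum_{i=1}^kD_{j_i}(\Theta_i),\qquad h_0\coloneqq\sum_{i=1}^kD_{j_i}(\theta_i).
\]
With positive probability, the discrete coordinates of the $\Theta_i$ agree with those of the $\theta_i$. On this event $S\in h_0+L$, because the remaining domain is convex and all derivatives lie in $L$.

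As a map from $\tau=(\tau_1,\dots,\tau_k)$ to $h_0+L$, the sum has an invertible derivative at $\theta$. By the inverse function theorem, there is $\eta>0$ with the following property. For all values of the other continuous coordinates near $\theta$, the map is a diffeomorphism with bounded Jacobian from a neighborhood of $\tau$ onto a set containing $h_0+\{h\in L:|h|<2\eta\}$. The continuous coordinates have a density bounded below. Hence the law of $S$ dominates a positive multiple of Lebesgue measure on this ball. If $L=\R^d$, the radius and the multiple can be kept under small $C^1$-perturbations of $F$, since these change the $D_j$ little in $C^1$. Nothing else below depends on $F$.

For $w\in B_{2R+db}$, adding any partial sum of $S$ to $w$ gives a point of $B_{R_1}$. Telescoping therefore gives $\E\int_{B_{2R+db}}|u(w+S)-u(w)|^2\d w\le k^2\mathcal{E}$. Consequently,
\begin{equation}\label{eq:P1}
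\int_{h\in L,\,|h|<2\eta}\int_{B_{2R+db}}|u(w+h_0+h)-u(w)|^2\,\d w\,\d h\le C\mathcal{E}.
\end{equation}
Let $w\in B_{2R}$, and let $h,h'\in L$ with $|h|\le\eta$ and $|h'|<\eta$. Since $h_0+h'$ lies in the support of $S$, the point $\tilde w\coloneqq w-h_0-h'$ lies in $B_{2R+db}$. Moreover,
\[
|u(w+h)-u(w)|\le|u(\tilde w+h_0+h'+h)-u(\tilde w)|+|u(\tilde w+h_0+h')-u(\tilde w)| .
\]
Square this, integrate over $w$ and average over $h'$. By~\eqref{eq:P1}, $\int_{B_{2R}}|u(w+h)-u(w)|^2\d w\le C\mathcal{E}$ for every $h\in L$ with $|h|\le\eta$. Splitting a longer $h$ into $\lceil2R/\eta\rceil$ equal steps and using the convexity of $B_{2R}$, we get
\begin{equation}\label{eq:P2}
\int_{\{w:\ w,\,w+h\in B_{2R}\}}|u(w+h)-u(w)|^2\,\d w\le C\mathcal{E}\qquad\text{for all }h\in L\text{ with }|h|\le2R .
\end{equation}
Let $\phi(a)$ be the average of $u(a+h)$ over $h\in L\cap B_R$. For $w\in B_R$, each point $\Pi w+h$ in this average lies in $B_{2R}$ and differs from $w$ by an element of $L$ of norm at most $2R$. Jensen's inequality and~\eqref{eq:P2}, integrated over $h$, complete the proof.
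\end{proof}

We now prove the theorem. Below, $c$ and $C$ are positive constants with the dependence stated there, and $\delta=\delta_n$. For $x=(x_0,\dots,x_{\ell-1})$ and $z,z'\in\cZ^\ell$, define
\begin{gather*}
w_0(x,z)\coloneqq x_0,\qquad w_i(x,z)\coloneqq\hat F_i(w_{i-1}(x,z),z_i)+x_i,\\
\sd_iG(x,z,z')\coloneqq G(w_{i-1}(x,z),z_i)-G(w_{i-1}(x,z'),z_i').
\end{gather*}
The function $\sd_iG$ involves only $x_0,\dots,x_{i-1}$ and $\hat F_1,\dots,\hat F_{i-1}$. If these $x_k$ lie in $B_T$, then $w_0,\dots,w_{i-1}\in B_{T^*}$. Let $\|\cdot\|$ be the $L^2$ norm for $x$ uniform on $B_T^\ell$ and independent $z,z'\sim Q^{\otimes\ell}$, with the estimates held fixed. Put
\[
N_j(G)^2\coloneqq\sum_{i\le j}\|\sd_i(G-F)\|^2,\qquad
e_j\coloneqq\sum_{k<j}\|\sd_k(\hat F_k-F)\|\le\sum_{k<j}N_k(\hat F_k).
\]
Let $\E_t$ denote conditional expectation given $\mathcal{A}_t\coloneqq\mathcal{G}_{t-1}\vee\sigma(Z_1,\dots,Z_t)$. The losses of the block starting at $t$ are $\mathcal{A}_{t+2\ell}$-measurable. In particular, $\hat F_1,\dots,\hat F_{j-1}$ are $\mathcal{A}_t$-measurable for every block $t$ in batch $j$.

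\paragraph{Step 1: One block.}
For a block $t$ in batch $j$ and $G\in\Lip_K$, let $\Lambda_t(G)\coloneqq\sum_{i\le j}\{\cL_{t,i}(G)-\cL_{t,i}(F)\}$. With $N=N_j(G)$, we claim that
\begin{gather}
|\Lambda_t(G)|\le C,\qquad\E_t[\Lambda_t(G)^2]\le CN^2,\label{eq:var}\\
c\,\mathbf{1}\{t\text{ is regular}\}N^2-Ce_jN\le\E_t[\Lambda_t(G)]\le CN^2+Ce_jN .\label{eq:mean}
\end{gather}
Fix $i\le j$, and write $Z$ and $Z'$ for the two input vectors of the block. Given $\mathcal{A}_t$, they are independent with law $Q^{\otimes\ell}$, and independent of $(W_t,\eps_{t+1},\dots,\eps_{t+i})$. The conditional density $\pi(a,y)$ of the latter vector is $\lambda_{t,i}$ translated by $F(W_{t-1},Z_t)$ in its first $d$ coordinates. So $\pi$ satisfies~\eqref{eq:noise}.

For $x=(x_0,\dots,x_{i-1})$, define $u(x,z)$ by $u_0\coloneqq0$ and $u_k\coloneqq(\hat F_k-F)(w_{k-1}(x,z),z_k)$. By~\eqref{eq:twin}, we have $W_{t+k}=w_k(\hat x,Z)$, $W'_{t+k}=w_k(\hat x,Z')$ and
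\[
(W_t,\eps_{t+1},\dots,\eps_{t+i-1})=\hat x+u(\hat x,Z).
\]
Since $u_k$ depends only on $x_0,\dots,x_{k-1}$, the map $x\mapsto x+u(x,z)$ is a bijection that preserves Lebesgue measure. Hence, given $\mathcal{A}_t$, $Z=z$ and $Z'=z'$,
\begin{equation}\label{eq:dens}
(\hat x_0,\dots,\hat x_{i-1},\eps_{t+i})\text{ has the density }\pi(x+u(x,z),y).
\end{equation}
Define the functions
\[
h\coloneqq\tfrac12\sd_i(G-F),\qquad
\bar F\coloneqq\tfrac12\big\{F(w_{i-1}(x,z),z_i)+F(w_{i-1}(x,z'),z_i')\big\}.
\]
Both are bounded by $C$ for $x\in B_T^i$. Exchanging $z$ and $z'$ reverses the sign of $h$ and leaves $\bar F$ unchanged. Evaluating them at $(\hat x,Z,Z')$ and using~\eqref{eq:model}, we find
\begin{align*}
\cL_{t,i}(G)-\cL_{t,i}(F)
&=\mathbf{1}\{\hat x\in B_T^i\}\big\{\rho(\eps_{t+i}+\bar F-h)-\rho(\eps_{t+i}+\bar F)\big\}\\
&=\mathbf{1}\{\hat x\in B_T^i\}\big\{-h^\top\tanh(\eps_{t+i}+\bar F)+q\big\},
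\end{align*}
where $\tanh$ acts coordinatewise. By Taylor's theorem, the remainder satisfies $c|h|^2\mathbf{1}\{|\eps_{t+i}|<1\}\le q\le|h|^2/2$.

As $\rho$ is $\sqrt d$-Lipschitz, \eqref{eq:var} follows from~\eqref{eq:dens} and the first bound in~\eqref{eq:noise}. The same bound shows that the term with $q$ has conditional mean at most $C\|h\|^2$. This term is always non-negative. If $t$ is regular, then $x+u(x,z)$ and $F(W_{t-1},Z_t)$ are bounded, so $\int_{B_1}\pi(x+u(x,z),y)\,\d y\ge\beta(C)$ on $B_T^i$. Its conditional mean is then at least $c\|h\|^2$.

For the linear term, we average over the exchange of $z$ and $z'$. Its conditional mean equals
\[
-\frac12\,\E_{z,z'}\int_{B_T^i}\int h^\top\tanh(y+\bar F)\,\big\{\pi(x+u(x,z),y)-\pi(x+u(x,z'),y)\big\}\,\d y\,\d x .
\]
We have $u_k(x,z)-u_k(x,z')=\sd_k(\hat F_k-F)$. By the second bound in~\eqref{eq:noise} and the Cauchy--Schwarz inequality, the display is at most $Ce_j\|h\|$ in absolute value. Summing over $i\le j$ proves~\eqref{eq:mean}.

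\paragraph{Step 2: One batch.}
We use the inequality of \citet{freedman1975}. If martingale differences are bounded by $A$ and their conditional variances sum to at most $\nu$, then their sum exceeds $\sqrt{2\nu y}+Ay$ in absolute value with probability at most $2e^{-y}$.

Apply this to $\Lambda_t(G)-\E_t[\Lambda_t(G)]$ along batch $j$, conditionally on the start of the batch, with $y=2n\delta^2$. Take a union bound over $F^\circ$ and the net in (ii). Since $m\ge n/(8\ell^2)$, \eqref{eq:var} shows that with probability at least $1-4e^{-n\delta^2}$ all these functions $G$ satisfy
\begin{equation}\label{eq:conc}
\Big|\frac1m\sum_{t\in\text{batch }j}\big\{\Lambda_t(G)-\E_t[\Lambda_t(G)]\big\}\Big|\le C\delta\,\{N_j(G)+\delta\}.
\end{equation}
From now on, we work on the event that $\Omega_n$ occurs and~\eqref{eq:conc} holds for all $j\le\ell$.

Let $\bar\Lambda$ be the average of $\Lambda_t$ over batch $j$, and let $G$ be a net point within $\delta^2$ of $\hat F_j$. Since $\hat F_j$ minimizes $\bar\Lambda$ and $\rho$ is Lipschitz, $\bar\Lambda(G)\le\bar\Lambda(F^\circ)+C\delta^2$. Since $N_j(F^\circ)\le C\delta$, the bounds \eqref{eq:mean} and~\eqref{eq:conc} give $\bar\Lambda(F^\circ)\le C\delta(\delta+e_j)$. Applying them to $G$ as well, we obtain
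\[
c\alpha N_j(G)^2\le C(\delta+e_j)\{N_j(G)+\delta\}.
\]
Thus $N_j(G)\le C(\delta+e_j)$, and the same bound holds for $N_j(\hat F_j)$. As $e_1=0$, induction gives
\begin{equation}\label{eq:Nj}
N_j(\hat F_j)\le C\delta\qquad\text{for all }j\le\ell .
\end{equation}

\paragraph{Step 3: From twins to the mechanism.}
For fixed $z'$, change variables from $x$ to $v_i\coloneqq w_i(x,z')$, $i<\ell$. This preserves Lebesgue measure, and $v\in B_{R_1}^\ell$ implies $x\in B_T^\ell$ because $T\ge T_0$. Let $\hat D_i\coloneqq w_i(x,z)-v_i$. Then $\hat D_0=0$ and
\[
\hat D_i=\sd_i(\hat F_i-F)+F(v_{i-1}+\hat D_{i-1},z_i)-F(v_{i-1},z_i').
\]
Comparing with~\eqref{eq:D} gives $|\hat D_i-D_i|\le|\sd_i(\hat F_i-F)|+K|\hat D_{i-1}-D_{i-1}|$. The function $\Delta\coloneqq\hat F_\ell-F$ is $2K$-Lipschitz in $w$. Therefore, for $i\le\ell$,
\[
\big|\Delta(v_{i-1}+D_{i-1},z_i)-\Delta(v_{i-1},z_i')\big|\le|\sd_i\Delta|+C\sum_{k<i}|\sd_k(\hat F_k-F)| .
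\]
By~\eqref{eq:Nj}, it follows that
\begin{equation}\label{eq:true}
\E_{z,z'}\int_{B_{R_1}^\ell}\big|\Delta(v_{i-1}+D_{i-1},z_i)-\Delta(v_{i-1},z_i')\big|^2\,\d v\le C\delta^2 .
\end{equation}
Let $\bar\Delta(w)\coloneqq\int\Delta(w,z)\,\d Q(z)$. For $i=1$, \eqref{eq:true} gives $\int\!\int_{B_R}|\Delta-\bar\Delta|^2\,\d w\,\d Q\le C\delta^2$. For $2\le i\le\ell$, the impulse response $D_{i-1}$ does not depend on $(v_{i-1},z_i,z_i')$. Apply Jensen's inequality in $(z_i,z_i')$ and restrict $v_0,\dots,v_{i-2}$ to $B_R$. This shows that the quantity $\mathcal{E}$ of Lemma~\ref{lem:poincare}, for $u=\bar\Delta$, is at most $C\delta^2$. The lemma and the triangle inequality now give $\err(\hat F)\le C\delta$.

Outside the lemma, the constants depend on $F$ only through $K$. This proves the last claim of the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{app:cor}

Choose $\kappa$ so small that all mechanisms in $\mathcal{M}$ lie in the neighborhood of Theorem~\ref{thm:rate}. Enlarge $K$ so that they lie in $\Lip_K$ and are stable with common constants. Consider all functions in $\Lip_K$ that are affine in $z$ and whose coefficients lie in a $C^s(B_{T^*})$-ball large enough to include these mechanisms. This class has a $\delta$-net with at most $\exp(C\delta^{-d/s})$ elements \citep[Theorem~2.7.1]{vdv1996}. Let $\cF_n$ be this net for $\delta_n=C'n^{-s/(2s+d)}$, with $C'$ large. Then (i) and (ii) hold, and the upper bound follows from Theorem~\ref{thm:rate} and Example~\ref{ex:noise}.

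For the lower bound, take $\gamma_t\equiv0$. Let $\psi\neq0$ be a smooth $\R^d$-valued function with support in $B_1$ and integral zero. Place $k\asymp h^{-d}$ disjoint balls of radius $h$ in $B_R$, with centers $w_i$. For $\omega\in\{0,1\}^k$, let
\[
F_\omega(w,z)\coloneqq F(w,z)+c_0h^s\sum_{i=1}^k\omega_i\,\psi\big((w-w_i)/h\big).
\]
For small $c_0$, these mechanisms belong to $\mathcal{M}$. By the Varshamov--Gilbert bound, at least $2^{k/8}$ vectors $\omega$ differ pairwise in at least $k/8$ positions. Since $\psi$ integrates to zero, the corresponding mechanisms are separated by a multiple of $c_0h^s$ in $L^2(B_R)$ modulo constants. The Kullback--Leibler divergence between two of the trajectory laws is
\[
\frac{1}{2\sigma^2}\sum_{t\le n}\E\,|(F_\omega-F_{\omega'})(W_{t-1},Z_t)|^2\le Cc_0^2nh^{2s}.
\]
For $h=n^{-1/(2s+d)}$ and small $c_0$, this is a small multiple of $k$. Fano's inequality \citep[Chapter~2]{tsybakov2009} completes the proof. \qed

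\subsection{Proof of Theorem~\ref{thm:bcf}}\label{app:bcf}

(a) The residual equals $U_t-\E[U_t\mid I_t]$, which is a function of the disturbance alone.

(b) By (a), $f_\star$ has constant risk $\E[\mathrm{Var}(U_t\mid I_t)]$. Let the columns of $S_0$ form an orthonormal basis of $\im(M_0)$, and put $\theta\coloneqq(S_0^\top M_0z_s)_{s\le t}$ and $\nu\coloneqq(S_0^\top V_s)_{s\le t}$. By~\eqref{eq:sim}, $O_t$ is a fixed function of $(I_t,\theta+\nu)$. So the residual of any predictor has the form $U_t-\psi(I_t,\theta+\nu)$ for a measurable $\psi$.

Draw the inputs independently of the disturbance, in such a way that $\theta\sim N(0,k^2I)$. The total variation distance between the laws of $(U_t,I_t,\theta+\nu)$ and $(U_t,I_t,\theta)$ is at most $\tau_k\coloneqq\E[\min(1,|\nu|/k)]$, which tends to zero. Let $[\cdot]_A$ denote clipping to $[-A,A]$. The worst-case risk is at least the average risk, and clipping does not increase distances. So the worst-case risk is at least
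\begin{align*}
\E\big[([U_t]_A-[\psi(I_t,\theta+\nu)]_A)^2\big]
&\ge\E\big[([U_t]_A-[\psi(I_t,\theta)]_A)^2\big]-4A^2\tau_k\\
&\ge\E\big[\mathrm{Var}([U_t]_A\mid I_t)\big]-4A^2\tau_k .
\end{align*}
Let $k\to\infty$ and then $A\to\infty$.

(c) Let $F_0\coloneqq(g_0,f_0)$. Since $\cZ$ lies in no affine hyperplane, Theorem~\ref{thm:ident} shows that the compatible models have the same $M_0$ and replace $F_0$ by $F_0+\phi$, where $\phi$ is $H$-periodic. Such a model has the same $P_z$ as the true model exactly when the law of $\Psi_z(\eps)$ equals the law of its disturbance, which is the law of $\Psi_{z'}(\eps)$ for sequences $z'$ in $\cZ$.

Let $\bar H\supseteq H$ be the reachable group for the input set $\R^r$. By~\eqref{eq:compat} and Theorem~\ref{thm:ident} for this input set, the laws agree for all $z$ if and only if $\phi$ is $\bar H$-periodic. If $\bar H\neq H$, then $\cos(2\pi a^\top w)$ with $a\in H^*\setminus\bar H^*$ is $H$-periodic but not $\bar H$-periodic. So the laws $P_z$ are identified if and only if $\bar H=H$. By~\eqref{eq:Hinv}, this is equivalent to $\im(M_0)\times\{0\}\subseteq H$.

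In that case, define $\bar W_0\coloneqq W_0$ and $\bar W_s\coloneqq F_0(\bar W_{s-1})+(R_0R_0^\top V_s,U_s)$. By~\eqref{eq:Hinv} and induction, $W_s-\bar W_s\in H$ for all inputs. Hence $\phi(W_{s-1})=\phi(\bar W_{s-1})$ is a function of $(R_0^\top V_k,U_k)_{k<s}$. The disturbance of the alternative model is $\eps_s-\phi(W_{s-1})$. Its version of $I_t$ therefore arises from $I_t$ by a triangular bijection and generates the same $\sigma$-field. Writing $\phi_Y$ for the last coordinate of $\phi$, its dynamic BCF is
\[
f_0(W_{t-1})+\phi_Y(W_{t-1})+\E[U_t-\phi_Y(W_{t-1})\mid I_t]=f_\star(O_t).
\]
This completes the proof. \qed

\end{document}
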